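# THE SIZE OF AN ADDITIVE RECEIPT FOR NEAR-EXACT PRIVACY ADMISSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Rényi accountant summarizes past releases by nonnegative numbers that add under composition. We ask how many such numbers are needed when they may be arbitrary functions of each release, chosen for a given budget. The accountant must certify $(r\varepsilon,K\delta)$ differential privacy for every fixed schedule of releases that exact accounting certifies at $(\varepsilon,\delta)$. For fixed $\varepsilon$, a sufficiently large constant $K$, and $\delta\to0$, the answer has two sharp thresholds. A bounded number of entries suffices for $r>2$. The number needed is $(\log\log\log(1/\delta))^{\Theta(1)}$ for $3/2<r<2$, and $\Theta(\log\log(1/\delta))$ for $1<r<3/2$. The upper bounds hold for arbitrary mechanisms and any number of releases. The lower bounds hold even when the next request's full privacy profile is retained. In this regime, clipped Rényi moments are nearly optimal among additive receipts of fixed size: $m\ge2$ entries attain every ratio above $2+1/(m-1)$, and no fixed size attains a ratio below $2$. Our constants are large.

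## 1 INTRODUCTION

An accountant that keeps only a summary of the past must cover every history consistent with that summary. It therefore refuses some releases that are safe. Anonymous (2027) studies this loss for a *receipt* containing Rényi differential privacy (RDP) bounds at finitely many orders. That work shows that no finite set of orders determines future composition, and that retaining the proposed request's profile recovers some admissions. It leaves the choice of what to save to future work.

We study that choice without requiring the entries to be Rényi divergences. We keep two features of RDP: each release contributes nonnegative entries that add, and the stored totals are read as upper bounds. We then ask how many entries bring admission within a factor $r$ of exact accounting in $\varepsilon$. Ordinary RDP attains no finite factor, however many orders are saved.

Section 3 states the answer, which changes at $r=2$ and at $r=3/2$. Section 4 proves the lower bounds by finding, for any short receipt, an unsafe workload that is charged no more than a safe one. Section 5 constructs the receipts. Clipping the privacy loss before taking Rényi moments gives every ratio above two. Smaller ratios require more orders and a hashed record of rare large losses.

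## 2 RELATED WORK

Additive accounting includes moment accounting, concentrated privacy, and RDP (Abadi et al., 2016; Bun & Steinke, 2016; Mironov, 2017). Riess et al. (2026) give the optimal conversion of a given RDP curve, and Anonymous (2027) optimizes over a given receipt while retaining the request. We also optimize over the receipt's definition. Our benchmark is exact composition of privacy-loss laws (Koskela et al., 2020; Gopi et al., 2021; Zhu et al., 2022).

The closest comparison between additive and exact accounting that we know is due to Regehr et al. (2026). For $k$ symmetric queries, they relax exact accounting to $O_{\varepsilon,\delta}(\log k)$ additive budgets and lose a factor $O_{\varepsilon,\delta}(\log k)$ in the privacy parameters. Theorem 3 removes the dependence on $k$ from both quantities and needs no symmetry. Its validity proof is the usual supermartingale argument for Rényi filters with a separate failure budget (Feldman & Zrnic, 2021; Whitehouse et al., 2023).

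Truncated exponential moments estimate tails of independent sums up to constants under assumptions such as symmetry or identical distribution (Hahn & Klass, 1997; Hitczenko & Montgomery-Smith, 2001; Klass & Nowicki, 2007). Kleinberg et al. (2000) likewise separate ordinary and exceptional loads in network admission. We borrow this separation. We also use superimposed codes (Kautz & Singleton, 1964) and the prefix hashing familiar from protocols for comparing integers (Nisan, 1993).

## 3 ADMISSION FROM AN ADDITIVE RECEIPT

Fix one ordered neighboring-data direction. A release is a binary experiment $E=(P,Q)$. Its privacy loss $L=\log(dP/dQ)$ is drawn under $P$, may equal $+\infty$, and satisfies $\mathbb Ee^{-L}\le1$. Its profile is
$$h_E(\gamma)=\mathbb E(1-\gamma e^{-L})_+.$$
A *workload* $H$ is a finite list of releases, and $h_H$ is the profile of their product. This also bounds adaptive mechanisms with a fixed schedule of dominating pairs (Zhu et al., 2022). Call $H$ *safe* if $h_H(e^\varepsilon)\le\delta$. Sublists of a safe workload are safe by data processing.

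**Receipt formats.** An $m$-entry *format* is any map $c$ from experiments to $[0,\infty]^m$. It may depend on the budget. The receipt of $H$ is $c(H)=\sum_{E\in H}c(E)$. Given a receipt $M$ and a known request $F$, the robust privacy value is
$$W_F(\gamma;M)=\sup\{h_{H'\otimes F}(\gamma):c(H')\le M\},$$
where the inequality is entrywise. The format is *$(r,K)$-tight* at $(\varepsilon,\delta)$ if, for all $H$ and $F$,
$$h_{H\otimes F}(e^\varepsilon)\le\delta\quad\Longrightarrow\quad W_F(e^{r\varepsilon};c(H))\le K\delta.\tag{1}$$
An accountant with public budget $(r\varepsilon,K\delta)$ can then admit everything that exact accounting admits at $(\varepsilon,\delta)$. Since $c(F)$ can be added to both receipts, (1) is equivalent to
$$H\text{ safe and }c(H')\le c(H)\quad\Longrightarrow\quad h_{H'}(e^{r\varepsilon})\le K\delta.\tag{2}$$

**Why RDP is not enough.** Let $G(x,q)$ be *active* with probability $q$, in which case it runs randomized response with loss $\pm x$. Otherwise it returns a blank. Its loss equals $x$ with probability at least $q/2$.

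The release $G(x,\delta)$ is safe, but its Rényi divergences of order above one are at least $\delta x\tanh(x/2)$. Given any $y$, a large $x$ makes them exceed those of $G(y,1)$. The profile of $G(y,1)$ tends to one as $y\to\infty$. Thus no RDP format is tight when $K\delta<1$.

**The required size.** Write
$$\Lambda=\max\Big\{16,\ \frac{\log(1/\delta)}{\log K}\Big\}.$$

**Theorem 1 (Receipt size).** *The least number of entries in an $(r,K)$-tight format obeys the following bounds.*

| Ratio | Lower bound | Upper bound |
|---|---|---|
| $r>2$ | – | $2+1/(r-2)$ |
| $3/2<r<2$ | $c_{r,\varepsilon}\log\log\Lambda/\log\log\log\Lambda$ | $C_r(\log\log\Lambda)^3$ |
| $1<r<3/2$ | $\frac12\log\Lambda$ | $C_r\log\Lambda$ |

*The upper bounds hold for all $\varepsilon>0$, $0<\delta<1$, and $K\ge K_0(r)$. The lower bounds hold for $K\ge2$ and $\Lambda\ge\Lambda_0(r,\varepsilon)$, with $c_{r,\varepsilon}>0$.*

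Constant $K$ gives the rates in the abstract. The theorem also covers weaker guarantees on $\delta$. For fixed $r>1$ and small fixed $s>0$, a guarantee of $(r\varepsilon,\delta^{1-s})$ needs only $O_r(\log(1/s))$ entries as $\delta\to0$.

## 4 WHEN A SHORT RECEIPT BLOCKS ADMISSION

The next theorem implies both lower bounds. It uses only the symmetric pure-DP releases $G(x,q)$, so it also applies to bidirectional accounting.

**Theorem 2 (Lower bounds).** *Suppose a format with $m\ge1$ entries is $(r,K)$-tight and $K\ge2$. For a constant $C=C(r,\varepsilon)$,*
$$\frac{\log(1/\delta)}{\log K}\le\begin{cases}\exp\big((Cm)^{m+1}\big),&r<2,\\ C\,3^m\log(m+1),&r<3/2.\end{cases}$$

*Proof.* In each case we suppose that $\delta$ is too small and construct $H,H',F$ with $c(H')\le c(H)$. The loss of $H\otimes F$ will exceed $\varepsilon$ with probability at most $\delta$, which makes it safe. The product $H'\otimes F$ will contradict (1).

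**Ratios below two.** Choose an integer $J$ with $r'=2J/(J+1)>r$. Put
$$d=Jm,\quad x=\frac{\varepsilon}{d+m},\quad n=(d+1)^m+1,\quad A=\frac{2^{d+2}dK}{1-e^{-(r'-r)\varepsilon}}.$$
For $1\le s\le n$, let $G_s=G(x,q_s)$ with $q_s=A^{-(d+1)^s}$. Suppose that $q_n\ge\delta$.

Let $M_k=\max_sc_k(G_s)$. Color $s$ by the integers $\lfloor d\,c_k(G_s)/M_k\rfloor$, omitting coordinates with $M_k\in\{0,\infty\}$. Two indices $s<s'$ share a color, so
$$d\,c_k(G_s)\le d\,c_k(G_{s'})+M_k\qquad\text{for all }k.$$
Let $H'$ contain $d$ copies of $G_s$. Let $H$ contain $d$ copies of $G_{s'}$ and one maximizer for each of the $m$ entries. Then $c(H')\le c(H)$.

Take $F=G(dx,\delta/(dq_{s'}))$. The loss of $H\otimes F$ exceeds $\varepsilon$ only if $F$ and one of the $d$ copies are active. This has probability at most $\delta$. The loss of $H'\otimes F$ equals $2dx=r'\varepsilon$ with probability at least
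$$\frac{q_s^d\,\delta}{2^{d+1}dq_{s'}}\ge\frac{A\delta}{2^{d+1}d}.$$
Its profile at $e^{r\varepsilon}$ is therefore at least $2K\delta$, a contradiction. Hence $\log(1/\delta)<(d+1)^n\log A$, which gives the first bound.

**Ratios below three halves.** Put $n=3^m+2$, and let $A$ be the least integer exceeding $256mK/(1-e^{-(3/2-r)\varepsilon})$. Suppose that $A^{18n}\le1/\delta$. For $1\le s\le n$, let $G_s=G(\varepsilon/2,q_s)$ with $q_s=\delta^{1/3}A^{-3s}$, and put $w_k(s)=c_k(G_s)/q_s$.

For $s<n$, let $M_k(s)=\max_{j>s}w_k(j)$. Call coordinate $k$ of $s$ *low* if $w_k(s)\le M_k(s)/A^2$, *high* if $w_k(s)>M_k(s)/A$, and *middle* otherwise. Two indices $s<s'<n$ agree in every coordinate. Both $w_k(s')$ and $M_k(s')$ are at most $M_k(s)$, so each of the three cases gives
$$w_k(s')\le Aw_k(s)+M_k(s)/A^2.$$
Let $H'$ contain $q_s/(Aq_{s'})$ copies of $G_{s'}$. Let $H$ contain one copy of $G_s$ and, for each $k$, $q_s/(A^3q_j)$ copies of a release $G_j$ with $j>s$ attaining $M_k(s)$. These multiplicities are integers. Multiplying the display by $q_s/A$ shows that $c(H')\le c(H)$.

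Take $F=G(\varepsilon/2,\pi)$ with $\pi=\delta A^3/(4mq_s^2)\le1$. A loss above $\varepsilon$ needs three active releases. In $H$, two or more are active with probability at most $2mq_s^2/A^3$, and three or more with probability at most $(2q_s)^3/6\le\delta/2$. Thus $H\otimes F$ is safe.

In $H'$, exactly two releases are active, both with positive loss, with probability at least $(q_s/A)^2/32$. The loss of $H'\otimes F$ is therefore $3\varepsilon/2$ with probability at least $A\delta/(256m)$, contradicting (1). Hence $\log(1/\delta)<18n\log A$, which gives the second bound. □

## 5 RECEIPTS THAT ATTAIN THE THRESHOLDS

Fix an integer $J\ge100$, large in terms of $r$, and put
$$\xi=\frac1J,\quad a_*=\xi^{J+1},\quad b=\frac{\varepsilon}{1-2\xi},\quad p=\frac{\delta}{1-e^{-\xi b}},\quad T=\log\frac1p.$$
From now on, $C$ denotes constants depending only on $J$. We have
$$\delta\le\min\{1,\xi b\}\,p,\qquad \min\{b,1\}\,p\le2J\delta.\tag{3}$$

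We may assume $p\le p_0$ for any constant $p_0=p_0(J)>0$. If $\delta\ge p_0/2$, a large $K$ makes (2) trivial. If $\delta<p_0/2$ and $p>p_0$, increase $\varepsilon$ to the value $\varepsilon'$ at which $p=p_0$, and use the format for $(\varepsilon',\delta)$. Here $\varepsilon'\le2J\delta/p_0$. Since $x\mapsto h(e^x)$ is 1-Lipschitz, returning to $\varepsilon$ adds at most $r\varepsilon'=O_r(\delta)$.

For a release, write $Z=L/b$ and define the entries
$$u(E)=h_E(e^b),\qquad \rho_{a,\lambda}(E)=\max\Big\{0,\frac1\lambda\log\mathbb Ee^{\lambda\min(Z,a)}\Big\}.$$
The second is a rescaled Rényi value of order $1+\lambda/b$, with the loss clipped at $ab$. It lies in $[0,a]$ and is nondecreasing in $a$ and $\lambda$. For a workload, $u(H)$ and $\rho_{a,\lambda}(H)$ denote sums over releases, and
$$S=\sum_iZ_i,\qquad \bar S=\sum_i\min(Z_i,1),\qquad N=\#\{i:Z_i>a_*\}.$$
Subadditivity of $1-e^{-x}$ on $[0,\infty]$ gives
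$$h_H(e^{bt})\le\mathbb E\min\{1,b(\bar S-t)_+\}+u(H).\tag{4}$$

### 5.1 Clipped Rényi moments

**Theorem 3 (A bounded receipt).** *Let $n\ge1$ and $p\le p_0(J)$. Put $\kappa_k=(1+2\xi)(1+k/n)$ and $t=2+1/n+5\xi$. Every safe workload passes the test*
$$u(H)\le6J^2\delta,\qquad \min_{1\le k\le n}\{\rho_{1,T/\kappa_k}(H)+\kappa_k\}\le t.\tag{5}$$
*Every workload that passes has $h_H(e^{bt})\le(6J^2+2Jn)\delta$. This guarantee also holds for a finite sequence of adaptively chosen experiments that passes on every path.*

The test uses $n+1$ entries and is preserved when they decrease. Taking $n=\lfloor1/(r-2)\rfloor+1$ and $J$ large proves the first row of Theorem 1.

The proof rests on a converse to the Chernoff bound that loses only about one clipping level.

**Lemma 4 (Reverse Chernoff bound).** *There is $\lambda_0=\lambda_0(J)$ with the following property. Let $H$ be safe, $a\in[a_*,1]$, $y\in[0,1]$, and $\lambda_1\in[\lambda_0,JT]$. Either*

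*(i) $\rho_{a,\lambda_1}(H)\le y+2/\lambda_1$, or*

*(ii) for some $\lambda\in[\lambda_0,\lambda_1]$,*
$$\Pr(S>y,\ N\le C)\ge C^{-1}\exp\{-\lambda(y+a+2\xi-\rho_{a,\lambda}(H))_+\}.$$

Appendix A proves both statements. It also shows that every safe $H$ satisfies
$$\rho_{1,T/3}(H)\le2,\qquad \mathbb EN\le C.\tag{6}$$

### 5.2 Separating large losses

To go below ratio two, we clip at a small level and describe larger losses separately. Put $\omega=\min\{T,(\log K)/C_0\}$, where $C_0=C_0(J)$ is chosen last and $K\ge e^{C_0}$. Then $\omega\ge1$ and $T/\omega=O(\Lambda)$. Write $X\lesssim X'$ for $X\le e^{C\omega}X'$, with $C$ independent of $C_0$.

A *level* is a multiple of $\xi a_*$ in $[a_*,1]$. A *list* $\ell=(\ell_1,\dots,\ell_n)$ has at most $R=2/a_*$ levels, and $|\ell|$ denotes their sum. A *pattern* is a pair $(a,\ell)$ with $a\in\{\xi^2,\dots,\xi^{J+1}\}$ and $na\le2\xi$. There are at most $C$ lists and patterns.

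Let $\mathcal L$ be the set of numbers $JT(1+\xi)^{-j}$, $j=0,1,\dots$, that are at least $\omega$. It has $O(\log\Lambda)$ elements. Define
$$e_H(\ell)=\sum_{i_1,\dots,i_n\text{ distinct}}\ \prod_{j=1}^n\Pr(Z_{i_j}>\ell_j),\qquad B_{a,H}(y)=\min\Big\{1,\min_{\lambda\in\mathcal L}e^{\lambda(\rho_{a,\lambda}(H)-y)}\Big\}.$$
The empty list has $e_H=1$. The first quantity measures large losses, and the second is a Chernoff bound for the rest.

**Lemma 5 (Tail description).** *For every workload and every $t$,*
$$\Pr(\bar S>t)\le\sum_{|\ell|\ge3/2}e_H(\ell)+\sum_{\text{patterns }(a,\ell)}e_H(\ell)B_{a,H}(t-|\ell|-4\xi).$$
*If $H$ is safe, then $e_H(\ell)\le Cp$ whenever $|\ell|\ge1$, and every pattern satisfies $e_H(\ell)B_{a,H}(1-|\ell|+7\xi)\lesssim p$.*

The quantities $e_H(\ell)$ are not additive, because one release cannot supply two large losses. The next lemma controls them with additive entries.

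**Lemma 6 (Entries for large losses).** *There are formats with the following properties whenever $H$ is safe and $c(H')\le c(H)$.*

*(a) With $O(\log\Lambda)$ entries, $e_{H'}(\ell)\lesssim e_H(\ell)+p$ for every list.*

*(b) With $O(\log\log\Lambda)$ entries, every list $\ell$ has a sublist $\ell^\circ$ such that $|\ell^\circ|\ge|\ell|-1/2$ and $e_{H'}(\ell)\lesssim e_H(\ell^\circ)+p$.*

**Lemma 7 (Compressing the orders).** *There is a format with $O((\log\log\Lambda)^3)$ entries such that, for safe $H$, the inequality $c(H')\le c(H)$ implies $\rho_{a,\lambda}(H')\le\rho_{a,\lambda}(H)+2\xi$ for all $a\in\{\xi^2,\dots,\xi^{J+1}\}$ and $\lambda\in\mathcal L$.*

Appendix B proves these three lemmas.

### 5.3 From the entries to admission

We now prove the remaining upper bounds of Theorem 1. Both formats store $u$ and $\rho_{1,T/3}$.

- For $r>1$, also store the entries of Lemma 6(a) and every $\rho_{a,\lambda}$ used by a pattern. Set $t=1+13\xi$.
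- For $r>3/2$, instead store the entries of Lemmas 6(b) and 7. Set $t=3/2+13\xi$.

The sizes are as claimed, and $bt\le r\varepsilon$ for large $J$.

Let $H$ be safe and $c(H')\le c(H)$. Take $\ell^\circ$ from Lemma 6, with $\ell^\circ=\ell$ for the first format. For every pattern, Lemma 5 gives
$$e_{H'}(\ell)B_{a,H'}(t-|\ell|-4\xi)\lesssim\{e_H(\ell^\circ)+p\}B_{a,H}(1-|\ell^\circ|+7\xi)\lesssim p.$$
If $|\ell|\ge3/2$, then $|\ell^\circ|\ge1$ and so $e_{H'}(\ell)\lesssim p$. Hence $\Pr(\bar S>t)\lesssim p$ for $H'$. Moreover,
$$\min\{1,b(\bar S-t)_+\}\le\min\{b,1\}\big(5\cdot\mathbf 1\{\bar S>t\}+e^{(T/3)(\bar S-5)}\big).$$
The exponential has mean at most $p$, since $\rho_{1,T/3}(H')\le2$ by (6). Equations (3)–(5) now give $h_{H'}(e^{bt})\le e^{C\omega}\delta$. A sufficiently large $C_0$ proves (2). □

## 6 CONCLUSION

With constant slack in $\delta$, two is the limiting ratio for additive receipts of bounded size, and clipped Rényi moments approach it. Every ratio above one becomes attainable with $O(\log\log(1/\delta))$ entries, and that order is necessary below $3/2$.

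The ratios $2$ and $3/2$ themselves remain open, as does the exponent in the middle regime. The results measure the information in a receipt. Only Theorem 3 comes with an explicit admission test and a guarantee for adaptively chosen privacy parameters. We make no claim of numerical gains at common budgets.

## REFERENCES

M. Abadi et al. Deep learning with differential privacy. *CCS*, 2016.

Anonymous. Privacy admission from incomplete Rényi differential privacy histories. Submission to ICLR, 2027.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.

S. Gopi, Y. T. Lee, and L. Wutschitz. Numerical composition of differential privacy. *NeurIPS*, 2021.

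M. G. Hahn and M. J. Klass. Approximation of partial sums of arbitrary i.i.d. random variables and the precision of the usual exponential upper bound. *Annals of Probability*, 25:1451–1470, 1997.

P. Hitczenko and S. Montgomery-Smith. Measuring the magnitude of sums of independent random variables. *Annals of Probability*, 29, 2001.

W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10, 1964.

M. J. Klass and K. Nowicki. Uniformly accurate quantile bounds via the truncated moment generating function: The symmetric case. *Electronic Journal of Probability*, 12:1276–1298, 2007.

J. Kleinberg, Y. Rabani, and É. Tardos. Allocating bandwidth for bursty connections. *SIAM Journal on Computing*, 30, 2000.

A. Koskela, J. Jälkö, and A. Honkela. Computing tight differential privacy guarantees using FFT. *AISTATS*, 2020.

I. Mironov. Rényi differential privacy. *CSF*, 2017.

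N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, 1993.

M. Regehr, B. Hu, E. Leeman, P. Manurangsi, P. Tholoniat, and M. Lécuyer. Privacy filters are captured by residues: A characterization of free natural filters and the cost of adaptivity. arXiv:2602.15815, 2026.

A. Riess, J. F. Gomez, F. du Pin Calmon, J. A. Schnabel, and G. Kaissis. Optimal conversion from Rényi differential privacy to $f$-differential privacy. arXiv:2602.04562, 2026.

J. Whitehouse, A. Ramdas, R. Rogers, and Z. S. Wu. Fully-adaptive composition in differential privacy. *ICML*, 2023.

Y. Zhu, J. Dong, and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. *AISTATS*, 2022.

## A PROOFS FOR CLIPPED MOMENTS

Throughout, $T$ is large in terms of $J$, and $o(1)$ refers to $T\to\infty$ with $J$ fixed.

### A.1 Consequences of safety

**Lemma 8.** *Every safe workload satisfies:*

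*(a) $\Pr(S>1-\xi)\le p$;*

*(b) $\Pr(S\ge-\xi^2)\ge c_0:=\xi^2/3$;*

*(c) $u(H)\le6J^2\delta$;*

*(d) $\mathbb E\min(Z_i,1)\ge-v_i$, where $v_i=u(E_i)/b$ and $\sum_iv_i\le6Jp$.*

*Proof.* On $\{S>1-\xi\}$ we have $1-e^{\varepsilon-bS}\ge1-e^{-\xi b}$. This proves (a).

For (b), let $\pi=\Pr(S\ge-\xi^2)$ and $z=e^{b\xi^2}-1$. Safety gives
$$1\ge\mathbb Ee^{-bS}\ge(1-\pi)(1+z)+e^{-\varepsilon}(\pi-\delta).$$
Thus $\pi(z+1-e^{-\varepsilon})\ge z-\delta$. Now use $\delta\le z/2$, which follows from (3), and $1-e^{-\varepsilon}\le b\le z/\xi^2$.

For (c), take a sublist $I$ with $\sum_{i\in I}\Pr(Z_i>1)\le c_0/2$. Let $D_i$ be the event that the other variables in $I$ are all at most one and sum to at least $-\xi^2$. It is independent of $Z_i$ and has probability at least $c_0/2$. The events $\{Z_i>1\}\cap D_i$ are disjoint, and on each the sum over $I$ exceeds $1-\xi$.

Each $\Pr(Z_i>1)$ is at most $p$. If their total exceeded $c_0/2$, some sublist would have total in $[c_0/4,c_0/2]$, and (a) would give $p\ge c_0^2/8$. This is false, so we may take $I=H$. On $D_i$ we have $bS-\varepsilon\ge L_i-b$. Therefore $\delta\ge(c_0/2)u(H)$.

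Finally, $1-b\,\mathbb E\min(Z_i,1)\le\mathbb Ee^{-\min(L_i,b)}\le1+u(E_i)$. With (c) and (3), this proves (d). □

### A.2 Proof of Lemma 4

Choose $\lambda_0\ge176J^2$ so that $e^{\lambda a_*}\ge\max\{1+\lambda,2/a_*\}$ for all $\lambda\ge\lambda_0$. Let $Y_i=\min(Z_i,a)$ and $Y=\sum_iY_i\le S$. For $\lambda\in[\lambda_0,JT]$, let $\Pr_\lambda$ have density proportional to $e^{\lambda Y}$, and put $\mu=\mathbb E_\lambda Y$. The releases remain independent under $\Pr_\lambda$.

**Tilted estimates.** Pointwise, $e^{\lambda Y_i}\ge1+\lambda\min(Z_i,1)$. Hence $M_i:=\mathbb Ee^{\lambda Y_i}\ge1-\lambda v_i$. Since $\lambda\sum_iv_i\le1/2$, we have $M_i\ge1/2$ and $\prod_iM_i\ge\frac12e^{\lambda\rho_{a,\lambda}(H)}$. For any event $D\subseteq\{Y\le x\}$, it follows that
$$\Pr(D)\ge\tfrac12e^{\lambda(\rho_{a,\lambda}(H)-x)}\Pr\nolimits_\lambda(D).\tag{7}$$

The quantity $Y_ie^{\lambda Y_i}-\min(Z_i,1)$ is always at least $\frac12Y_i^2e^{\lambda Y_i}$. When $Y_i<0$, it is at least $\lambda Y_i^2e^{\lambda Y_i}$. To check these claims, use $e^{\lambda|Z_i|}-1\ge\lambda|Z_i|$ for $Z_i<0$, use $1-e^{-\lambda Z_i}\ge Z_i/2$ for $0\le Z_i\le a$, and use $ae^{\lambda a}\ge2$ for $Z_i>a$. Taking expectations, dividing by $M_i$, and summing gives
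$$\sum_i\mathbb E_\lambda Y_i^2\le2(\mu+1),\qquad \sum_i\Pr\nolimits_\lambda(Y_i<-\xi)\le\frac{\mu+1}{\lambda\xi^2}.\tag{8}$$
In particular, $\mathbb E_\lambda N\le2(\mu+1)/a_*^2$. All these estimates also apply to sublists.

We need two cases in which $\mu\le10$. The first is $\Pr_\lambda(Y>1)\le1/2$, where it follows from (8) and Chebyshev's inequality. The second is $\lambda=\lambda_0$. If $\mu>10$ there, some prefix has tilted mean in $(10,11]$ and variance at most $24$. Its sum lies in $(1,20)$ with tilted probability at least $1/2$. Then (7) contradicts Lemma 8(a).

**Choosing the order.** If $\Pr_{\lambda_1}(Y\le y)\ge1/2$, then (7) gives (i). If $\Pr_{\lambda_0}(Y>y)\ge1/2$, then Chebyshev's and Markov's inequalities give $\Pr_{\lambda_0}(y<Y\le C,\ N\le C)\ge1/4$, and (7) gives (ii).

Otherwise, continuity supplies $\lambda\in(\lambda_0,\lambda_1)$ with $\Pr_\lambda(Y>y)=1/2$. Let $D=\{y<Y\le y+a+2\xi\}$. It suffices to prove $\Pr_\lambda(D)\ge1/C$. Markov's inequality then lets us also impose a constant bound on $N$, and (7) gives (ii).

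**The tilted law has no wide gap.** We may assume $\Pr_\lambda(D)<1/4$. Put $\phi(s)=\min\{1,(s-y)_+/\xi\}$. The variable $\phi(Y)$ equals zero with probability $1/2$ and one with probability at least $1/4$. Its variance is therefore at least $1/8$.

Let $Y^{(i)}$ be the sum with $Y_i$ replaced by an independent copy $Y_i'$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that
$$\operatorname{Var}_\lambda\phi(Y)\le\sum_i\mathbb E_\lambda\big(\phi(Y)-\phi(Y^{(i)})\big)_+^2.$$
If $\phi(Y)>\phi(Y^{(i)})$, then $Y>y$ and $Y^{(i)}<y+\xi$. If also $Y_i'\ge-\xi$, then $D$ occurs. With $V=\sum_i\min\{1,(Y_i-Y_i')^2/\xi^2\}$, (8) gives
$$\tfrac18\le\mathbb E_\lambda[V\mathbf 1_D]+\frac{11}{\lambda\xi^2}\le\mathbb E_\lambda[V\mathbf 1_D]+\tfrac1{16}.$$
The summands of $V$ are independent and lie in $[0,1]$, and $\mathbb E_\lambda V\le44/\xi^2$. Thus $\mathbb E_\lambda V^2\le C$, and Cauchy–Schwarz finishes the proof. □

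### A.3 Proof of Theorem 3 and of (6)

Let $H$ be safe. Lemma 8(c) gives the first condition of (5). Apply Lemma 4 with $a=y=1$ and $\lambda_1=T/\kappa_1$. In case (i), index $k=1$ passes.

In case (ii), Lemma 8(a) gives
$$T\le\lambda(2+2\xi-\rho_{1,\lambda}(H))_++C.$$
Hence the positive part is nonzero and $\lambda\ge T/4$. With $\kappa=T/\lambda$, we obtain $\rho_{1,\lambda}(H)+\kappa\le2+2\xi+o(1)$. In particular, $\kappa\in[\kappa_1,\kappa_n]$. Rounding $\kappa$ up to the grid adds at most $(1+2\xi)/n$ and does not increase the Rényi entry. The test passes.

Now suppose the test passes, possibly for adaptively chosen experiments. For each $\lambda=T/\kappa_k$, the partial products of $\exp\{\lambda(\min(Z_i,1)-\rho_{1,\lambda}(E_i))\}$ form a nonnegative supermartingale. Let $X_k$ be its final value. On a path where index $k$ passes,
$$\min\{1,b(\bar S-t)_+\}\le\min\{b,1\}e^{\lambda(\bar S-t)}\le\min\{b,1\}\,pX_k.$$
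Bound $X_k$ by $\sum_jX_j$, whose mean is at most $n$. Inequality (4) holds in the adaptive case with $\mathbb Eu(H)$ as its last term. Together with (3), it gives the stated guarantee.

Taking $n=1$ in (5) shows that $\rho_{1,T/3}(H)\le1+\xi$ for safe $H$. The bound $e^z\ge1+z+z_+^2/2$ and Lemma 8(d) give
$$\tfrac12a_*^2\Pr(Z_i>a_*)\le e^{\rho_{1,1}(E_i)}-1+v_i\le2\rho_{1,T/3}(E_i)+v_i.$$
Summing proves (6). □

## B PROOFS FOR RATIOS BELOW TWO

### B.1 Proof of Lemma 5

**Upper bound.** Fix an outcome with $\bar S>t$. Call the values $\min(Z_i,1)$ that exceed $a_*$ *jumps*. Round each jump to the largest level strictly below it. This loses a factor of at most $1+\xi$.

If the jumps total more than two, then some $R$ or fewer of their levels sum to at least $3/2$. A union bound gives the first sum.

Otherwise, one of the $J$ bands $(\xi^{k+1},\xi^k]$, $1\le k\le J$, contains jumps totaling at most $2\xi$. Put $a=\xi^{k+1}$, and let $\ell$ list the levels of the jumps above this band. There are at most $2\xi/a$ such jumps, so $(a,\ell)$ is a pattern. They total at most $|\ell|+2\xi$. Over the other releases, $\sum\min(Z_i,a)$ therefore exceeds $t-|\ell|-4\xi$. A union bound over patterns and index tuples, followed by independence and the Chernoff bound, gives the second sum. Here we use that the Rényi entries of the omitted releases are nonnegative.

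**Safe workloads.** Fix a tuple of distinct indices, and delete those releases to obtain $H^-$, with variables $S^-$ and $N^-$. If $|\ell|\ge1$, let $D=\{S^-\ge-\xi^2,\ N^-\le C\}$. Lemma 8(b) and (6) give $\Pr(D)\ge c_0/2$.

If $(a,\ell)$ is a pattern with $y=1-|\ell|>0$, let $D=\{S^->y,\ N^-\le C\}$. We claim that
$$B_{a,H}(y+7\xi)\le B_{a,H^-}(y+5\xi)\lesssim\Pr(D)+p.$$
The first inequality holds because the deleted Rényi entries total at most $na\le2\xi$. For the second, apply Lemma 4 to $H^-$ with $\lambda_1=JT$. Case (i) makes the middle term at most $p$.

In case (ii), put $x=(y+a+2\xi-\rho_{a,\lambda}(H^-))_+\le2$. If $x=0$ or $\lambda\le2\omega$, then $\Pr(D)\gtrsim1$. Otherwise choose $\lambda'\in\mathcal L$ with $\lambda'\le\lambda\le(1+\xi)\lambda'$. Then
$$\lambda x\le\lambda'(x+2\xi)\le\lambda'(y+5\xi-\rho_{a,\lambda'}(H^-)),$$
which proves the claim.

For either choice of $D$, intersect it with the independent event $\{Z_{i_j}>\ell_j\text{ for all }j\}$. The intersection implies $S>1-\xi$ and $N\le R+C$. Each outcome lies in at most $(R+C)^R$ such intersections, so their probabilities sum to at most $Cp$. Summing over tuples proves both assertions, since $e_H(\ell)\le C$ by (6) and $B_{a,H}\le1$. □

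### B.2 Proof of Lemma 6

**Types and entries.** Write $q_E(x)=\Pr(Z>x)$. Cut $[0,1]$ into cells at the following points, stopping at the first one that is at most $p$.

- For (a), use $e^{-j\omega}$ with $j\ge1$, and put $\sigma=1$. There are $O(\Lambda)$ cells.
- For (b), put $\sigma=1-1/R$ and use $\exp(-\omega\sigma^{-j})$ with $j\ge0$. There are $O(\log\Lambda)$ cells.

If $\underline q$ is the lower endpoint of the cell containing $q$, then $q\lesssim(\underline q+p)^\sigma$.

The *type* of a release records the cell of $q_E(x)$ at every level. Let there be $d$ levels and $U$ types. Choose a family $\mathcal A$ of $O(\log U)$ sets of types with the following property. For every set $\Theta$ of at most $Rd$ types and every $\tau\notin\Theta$, a fraction at least $2^{-Rd-2}$ of the family contains $\tau$ and misses $\Theta$. Independent uniformly random sets work, by a Chernoff bound and a union bound over at most $(U+1)^{Rd+1}$ choices.

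For each level $x$ and each $A\in\mathcal A$, store
$$q_E(x),\qquad q_E(x)\mathbf 1\{\operatorname{type}(E)\in A\},\qquad \underline q_E(x)\mathbf 1\{\operatorname{type}(E)\in A\}.$$
This gives the claimed sizes. Part (b) will add a bounded number of entries.

**Comparing two workloads.** The *mass* of a set of releases at level $x$ is the sum of their values $q_E(x)$. By (6) and the first entry, all masses in $H$ and $H'$ are at most $C$.

At each level $x$, mark $R$ releases of $H$ with the largest $q_E(x)$, or all of them if there are fewer. Let $z(x)$ be the mass left unmarked at that level. Let $\Theta$ contain the types of all marked releases.

Summing the second entry over the sets that miss $\Theta$ shows that the releases of $H'$ with types outside $\Theta$ have mass at most $Cz(x)$.

For $\tau\in\Theta$, let $n_\tau,n'_\tau$ count its releases in $H,H'$, and let $m'_\tau(x)$ be its mass in $H'$. A set $A$ with $A\cap\Theta=\{\tau\}$ gives
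$$m'_\tau(x)\le z(x)+R\max_{E\in H\text{ of type }\tau}q_E(x),\qquad (n'_\tau-n_\tau)\,\underline q_\tau(x)\le z(x).\tag{9}$$
Call $\tau$ *matched* if $n'_\tau\le\min\{n_\tau,R\}$. An unmatched type in $\Theta$ has $\underline q_\tau(x)\le z(x)$ at every level. Indeed, either $n'_\tau>n_\tau$ and (9) applies, or $n_\tau>R$ and one of its releases is unmarked at $x$. Consequently $m'_\tau(x)\lesssim(z(x)+p)^\sigma$ for such types.

**Reproducing a list.** Divide $H'$ into at most $C$ groups. Each release of a matched type is a group, each unmatched type in $\Theta$ is a group, and the rest form one group.

Fix a nonempty list with $e_{H'}(\ell)>0$. Give the releases of $H'$ independent uniform labels in $\{1,\dots,n\}$. The product over $j$ of the mass of label $j$ at level $\ell_j$ has mean $n^{-n}e_{H'}(\ell)$. Choose a labeling that attains at least this mean, and within each label keep only the group of largest mass. This yields disjoint nonempty blocks, each inside one group, whose masses $\theta_j$ satisfy
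$$e_{H'}(\ell)\le C\theta_1\cdots\theta_n.$$
Renumber so that $\theta_1\le\dots\le\theta_n\le C$.

If block $j$ is a release of a matched type, assign it a release $E$ of that type in $H$ and put $w_j=q_E(\ell_j)$. These releases can be chosen distinct. For every other block, put $w_j=z(\ell_j)$. Then $\theta_j\lesssim(w_j+p)^\sigma$ for all $j$.

We can also arrange that $\theta_1\le Cw_1$. This already holds if block 1 has types outside $\Theta$. If it has type $\tau\in\Theta$, reserve the release $E$ of that type in $H$ that maximizes $q_E(\ell_1)$. No other block needs it: a matched type has enough releases, and an unmatched type is not otherwise assigned. Take $w_1=\max\{q_E(\ell_1),z(\ell_1)\}$ and use (9).

Deleting fewer than $R$ releases from $H$ leaves mass at least $z(x)$ at level $x$. Fix the assigned releases first and sum over the remaining indices one at a time. For every sublist $\ell_I$, this gives
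$$e_H(\ell_I)\ge\prod_{j\in I}w_j,\qquad\text{and hence}\qquad\prod_{j\in I}(w_j+p)\le e_H(\ell_I)+Cp.\tag{10}$$
Taking $\sigma=1$ and the whole list proves (a).

**Dropping one level.** For (b), lists with $n\le1$ are handled by the first entry. Let $n\ge2$. The ordering and boundedness of the $\theta_j$, together with $1/\sigma=1+1/(R-1)$, give
$$\prod_j\theta_j\le C\prod_{j\ge2}\theta_j^{1/\sigma},\qquad \prod_j\theta_j\le C\theta_1\prod_{j\ge3}\theta_j^{1/\sigma}.$$
By (10), deleting either $\ell_1$ or $\ell_2$ leaves a sublist $\ell^\circ$ with $e_{H'}(\ell)\lesssim e_H(\ell^\circ)+p$. This proves (b) if either level is at most $1/2$.

Otherwise, note that $e_{H'}(\ell)\le C\theta_1\theta_2\le Ce_{H'}(\ell_1,\ell_2)$. It remains to add entries that make this last quantity $O(p)$.

**Two large losses.** Fix levels $x,y>1/2$. By Lemma 5, every safe workload has $e_H(x,y)\le p'$, where $p'=Cp$. Write $\alpha=q_E(x)$ and $\beta=q_E(y)$. Call a release *heavy* if $\alpha\beta>p'$, and *light* otherwise. Store the five nonnegative entries
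$$(0,\alpha,\beta,\alpha,\beta)\ \text{ if light},\qquad (1,0,0,1-p'/\beta,1-p'/\alpha)\ \text{ if heavy}.$$

Over the light releases of $H$, put $\Delta=\sum_i\alpha_i\beta_i$. Then
$$\Delta^2\le p'\Delta+\sum_{i\ne j}(\alpha_i\beta_j)(\alpha_j\beta_i)\le p'\Delta+p'^2.$$
Thus $\Delta\le2p'$, and $(\sum\alpha_i)(\sum\beta_i)\le3p'$ over light releases. The second and third entries transfer this bound to $H'$.

The workload $H$ has at most one heavy release, since two would give $\alpha_i\beta_j+\alpha_j\beta_i>2p'$. If $H'$ has a heavy release $o'$, both workloads therefore have exactly one. For the heavy release $o$ of $H$, we have $\beta_o\sum_{\text{light}}\alpha_i\le p'$. The fourth entry of $H$ is thus at most one, and so is that of $H'$. This says that $\beta_{o'}\sum_{\text{light}}\alpha_i\le p'$ in $H'$. The fifth entry gives the symmetric bound. In all cases $e_{H'}(x,y)\le5p'$. □

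### B.3 Proof of Lemma 7

Fix $a$. Store the entries for the at most $C$ orders of $\mathcal L$ above $T/3$ directly. Index the remaining orders increasingly by $s=1,\dots,n$, where $n=O(\log\Lambda)$. Let $\mu_E(s)\ge0$ be the successive increments of $\rho_{a,\lambda}(E)$, starting from zero. By (6), $\sum_s\mu_H(s)\le2$ for safe $H$.

We construct $O(\log^3(2n))$ pairs of nonnegative functions with
$$\mathbf 1\{s\le t\}\le\sum_kf_k(s)g_k(t)\le\mathbf 1\{s\le t\}+\xi.\tag{11}$$
Write $s$ and $t+1$ with $d=O(\log 2n)$ bits, most significant first. Choose a position uniformly. Select each possible prefix preceding that position independently with probability $\pi=\xi/(4d)$. Let $f(s)$ indicate that $s$ has a selected prefix followed by zero. Let $g(t)$ indicate that $t+1$ has a selected prefix followed by one.

If $s\le t$, exactly one position has equal prefixes followed by these two bits. If $s>t$, none does. Hence
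$$\mathbf 1\{s\le t\}\le\frac d\pi\,\mathbb E[f(s)g(t)]\le\mathbf 1\{s\le t\}+\frac\xi4.$$
Take $Cd^3$ independent samples. By Bernstein's inequality and a union bound over the $n^2$ pairs, some realization approximates every normalized mean within $\xi/8$. Dividing by $1-\xi/8$ gives (11).

Store the entries $\sum_sf_k(s)\mu_E(s)$. Multiply the inequalities between these entries for $H'$ and $H$ by $g_k(t)$, and sum over $k$. Then (11) gives
$$\sum_{s\le t}\mu_{H'}(s)\le\sum_{s\le t}\mu_H(s)+2\xi,$$
which is the claim. □
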